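# DIMENSION-FREE ALGORITHMS FOR GENERALIZED NASH EQUILIBRIUM PROBLEMS WITH ARBITRARY CONVEX SHARED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Generalized Nash Equilibrium Problem on an arbitrary closed convex subset of the box $[-1,1]^n$. The operator of partial gradients is assumed to be bounded and Lipschitz, from the sup norm to the $\ell_1$ norm, on a neighborhood of fixed width of the feasible set. In two cases we reach gap $\varepsilon$ with a number of evaluations that does not depend on $n$, on the number of players or on the constraints. If the operator is monotone on that neighborhood, a projection method needs $\exp(O(\varepsilon^{-2}))$ evaluations. If we only assume that the associated Convex Feasibility Problem is solvable, a successive projection method needs at most a tower of exponentials of height $O(\varepsilon^{-4})$. This second result extends to the spectral norm, with height $O(\varepsilon^{-8})$. We also prove that a tower whose height is a power of $1/\varepsilon$ is necessary in the second case, even for randomized methods.

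*Key words and phrases.* Generalized Nash Equilibrium Problem, Convex Feasibility Problem, projection methods, oracle complexity, Grothendieck's inequality.

## 1. Introduction

In a generalized Nash game, the strategies available to a player depend on what the others choose. We work with the jointly convex model of Rosen [22]; see [7] for a survey. Player $i\in I=\{1,\dots,N\}$ controls one block of a vector $x\in\mathbb R^n$, and $x(i,v)$ denotes $x$ with that block replaced by $v$. The players share a closed convex feasible set $K$. The loss $h_i$ of player $i$ is differentiable and pseudo-convex in the $i$-th block.

The Generalized Nash Equilibrium Problem (GNEP) asks for $\bar x\in K$ such that
$$h_i(\bar x)\le h_i(\bar x(i,v))\quad\text{whenever } i\in I \text{ and } \bar x(i,v)\in K. \tag{1}$$
As in [16], we put
$$F(x)=[\nabla_i h_i(x)]_{i\in I},\qquad f(x,y)=\langle F(x),x-y\rangle,\qquad L_f(y)=\{x\in K: f(y,x)\ge0\}.$$
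Accuracy is measured by
$$\operatorname{gap}(x)=\max_{y\in K}f(x,y).$$
A point of $K$ with gap zero solves (1). If each loss is convex in its own block, no feasible unilateral deviation from $x$ gains more than $\operatorname{gap}(x)$. The Convex Feasibility Problem (CFP) asks for a point of $\bigcap_{y\in K}L_f(y)$. Its solvability is also known as the Minty condition.

Matioli, Sosa and Yuan [16] adapted the successive projection method of Iusem and Sosa [9] to the GNEP. They proved that its cluster points are equilibria when the CFP is solvable. In their experiments, which used boxes as trust regions, the iteration count did not grow with the number of variables, and they left this for later study. We ask whether any method can guarantee such behavior.

Euclidean estimates do not answer the question, because they involve the diameter of $K$, which typically grows like $\sqrt n$ as players are added. We therefore take $K\subset[-1,1]^n$ and measure $F$ in the dual norm:
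$$\|F(x)\|_1\le1,\qquad \|F(x)-F(y)\|_1\le\|x-y\|_\infty. \tag{2}$$
We require (2) on a neighborhood of $K$ of fixed width.

If $F$ is the gradient of a convex function, the Frank–Wolfe method has a rate independent of $n$ [10]. For monotone $F$, mirror-prox [17] needs $O(n/\varepsilon)$ steps to make $\max_{y\in K}\langle F(y),x-y\rangle\le\varepsilon$. Changing the prox function does not remove the factor $n$ on the box [23]. Under the Minty condition, the recent ellipsoid methods [2, 24] are polynomial in $n$ and $\log(1/\varepsilon)$. The bounds in [15] are polylogarithmic in $n$, but concern polytopes inside an $\ell_1$ ball. We know of no earlier bound independent of $n$ that covers all convex feasible sets under (2).

Let $\exp_0(t)=t$, $\exp_{j+1}(t)=2^{\exp_j(t)}$ and $\operatorname{tow}(j)=\exp_j(1)$. Under (2), our results are the following.

1. If $F$ is monotone within sup distance $\rho$ of $K$, then $\exp(O((\rho\varepsilon)^{-2}))$ evaluations of $F$ give gap at most $\varepsilon$ (Theorem 3.3 and Corollary 3.4).
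2. If the CFP is solvable, then $\operatorname{tow}(O(\varepsilon^{-4}))$ evaluations suffice. For matrix variables, with the spectral and nuclear norms in (2), the height is $O(\varepsilon^{-8})$ (Theorem 4.3).
3. If only solvability of the CFP is assumed, some polytopes require a tower of height $\Omega((\varepsilon\log(1/\varepsilon))^{-1/2})$ (Theorem 5.3). If (2) holds only on $K$ and evaluations must be feasible, no bound independent of $n$ exists (Corollary 5.4).

The upper bounds hold for every convex $K$ and use feasible points only. Both come from one observation: a Lipschitz map from $\ell_\infty$ to $\ell_1$ is almost constant under suitable random perturbations, however many coordinates they move.

Several ingredients are borrowed. Linearizing a Lipschitz map in order to apply linear theory goes back to Lindenstrauss [14], and [18] recently applied Grothendieck's inequality to derivatives in this way. The weights in Section 3 are a variant of AdaGrad [5]. The Ramsey argument in Section 4 follows ideas of Krivine and Maurey [13] and Kalton [11]; see also [1]. The recursion in Section 5 adapts private algorithms for the interior point problem [4, 12].

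Section 2 collects the tools. Sections 3 and 4 present and analyze the two algorithms. Lower bounds and final comments are in Section 5.

## 2. Previous results

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line, and $0<\varepsilon\le1/2$. We write $\|\cdot\|$ for the sup norm, $\|\cdot\|_*$ for its dual and $B$ for the unit ball. In Lemma 2.2, Lemma 2.3(2) and Section 4, the norm may also be the spectral norm on square matrices. We set $p=1$ for the sup norm and $p=2$ for the spectral norm. Our standing assumptions are:

**(A1)** $K\subset B$ is nonempty, closed and convex.

**(A2)** $\|F(x)\|_*\le1$ and $\|F(x)-F(y)\|_*\le\|x-y\|$ for all $x,y\in\mathbb R^n$.

**Remark 2.1.** Suppose that $F$ is given only on $K+\rho B$, where $0<\rho\le1$, with bound and Lipschitz constant at most $L$. Multiply it by $\min\{1,(2-2\operatorname{dist}(x,K)/\rho)_+\}$, extend it by zero and divide by $3L/\rho$. The result satisfies (A2) and is a constant multiple of $F$ on $K+(\rho/2)B$. So our upper bounds apply, with $\varepsilon$ replaced by $\rho\varepsilon/(3L)$.

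We use five known facts.

**(F1)** (Grothendieck; see [20].) If a matrix $J$ has norm at most $1$ from $\ell_\infty$ to $\ell_1$, then $\sum_{j,l}J_{jl}\langle u_j,v_l\rangle\le C$ for all Euclidean vectors $u_j,v_l$ of length at most $1$.

**(F2)** (Bobkov and Houdré [3].) If $\omega$ has independent standard exponential coordinates and $\phi$ is real and Lipschitz, then $\mathbb E|\phi(\omega)-\mathbb E\phi(\omega)|\le C\,\mathbb E\|\nabla\phi(\omega)\|_2$.

**(F3)** (Maurey and Pisier [19].) If $\xi,\xi'$ are independent standard Gaussian vectors and $\Phi$ is a Lipschitz map into a finite-dimensional normed space, then $\mathbb E\|\Phi(\xi)-\mathbb E\Phi(\xi)\|\le\frac\pi2\mathbb E\|D\Phi(\xi)\xi'\|$.

**(F4)** (Hilbert's inequality.) If $u_1,\dots,u_Q,v_1,\dots,v_Q$ lie in the unit ball of a Hilbert space, then $\big|\sum_{s\ne t}\langle u_s,v_t\rangle/(t-s)\big|\le\pi Q$.

**(F5)** (Erdős and Rado [6].) Let $s>k\ge2$ and $q\ge2$. Color with $q$ colors the $k$-subsets of a set having at least $\exp_k(3sq\log_2q)$ elements. Then some $s$-subset has all its $k$-subsets of one color.

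**Lemma 2.2.** *The following statements hold for both norms.*

1. *Every linear map $J:(\mathbb R^n,\|\cdot\|)\to(\mathbb R^n,\|\cdot\|_*)$ factors as $J=J_2J_1$ through a Euclidean space, with $\|J_1\|\|J_2\|\le C\|J\|$.*
2. *There is a map $\iota$ from the dual unit ball into the unit ball of a Hilbert space such that $c\|a-b\|_*^p\le\|\iota a-\iota b\|^2\le C\|a-b\|_*$.*

*Proof.* Item (1) is Grothendieck's theorem and its noncommutative version, due to Pisier and Haagerup [20].

For item (2) and the sup norm, let $\iota a\in L_2(\mathbb R)^n$ have as its $j$-th component the indicator of the segment between $0$ and $a_j$. Then $\|\iota a-\iota b\|^2=\|a-b\|_1$. For the spectral norm, use the singular value decomposition and put $\iota(U\Sigma V^T)=U\Sigma^{1/2}V^T$. By [21], this map is $1/2$-Hölder from the nuclear ball to the Frobenius ball and has a Lipschitz inverse, with absolute constants. □

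**Lemma 2.3.** *Let $F$ satisfy (A2).*

1. *Consider the sup norm. Let $\omega$ be as in (F2), and let every coordinate of $y=y(\omega)\in\mathbb R^n$ be $\lambda$-Lipschitz for the Euclidean norm of $\omega$. Then $\mathbb E\|F(y)-\mathbb EF(y)\|_1\le C\lambda$.*
2. *Consider either norm. Let $t$ be uniform on $[0,1]^m$, and let $y=\sum_{l=1}^m y^l(t_l)$, where each $y^l:[0,1]\to\mathbb R^n$ is $\lambda$-Lipschitz. Then $\mathbb E\|F(y)-\mathbb EF(y)\|_*\le C\lambda\sqrt m$.*

*Proof.* Mollification preserves (A2) and approximates $F$ uniformly, so we may assume that $F$ is smooth. The matrix $J=DF(y)$ has norm at most $1$.

(1) Almost everywhere, $\nabla(F_j\circ y)=\sum_lJ_{jl}\nabla y_l$. For suitable unit vectors $u_j$, (F1) gives
$$\sum_j\|\nabla(F_j\circ y)\|_2=\sum_{j,l}J_{jl}\langle u_j,\nabla y_l\rangle\le C\lambda .$$
Apply (F2) to each $F_j\circ y$ and add.

(2) Write $t_l$ as the Gaussian distribution function evaluated at $\xi_l$. This function is $1$-Lipschitz. The derivative in (F3) is then $J\sum_l\xi'_ld^l$, where $\|d^l\|\le\lambda$. By Lemma 2.2(1), its expected norm over $\xi'$ is at most $\|J_2\|(\sum_l\|J_1d^l\|^2)^{1/2}\le C\lambda\sqrt m$. □

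## 3. The Algorithm for monotone games

Each iteration uses one evaluation of $F$ and one projection onto $K$ in a diagonal metric. A component of $F$ is discarded when it is large compared with the past values of that component. Subscripts $j$ refer to scalar coordinates. Given $\theta\in(0,1/2]$, put
$$k=\lceil\theta^{-3}\rceil,\qquad T=\lceil k\theta^{-3}e^{3/\theta}\rceil .$$

**Algorithm 3.1.**

**Initial step:** Take $x^1\in K$ and $w^0=(1/n,\dots,1/n)$.

**Iterative step:** For $s=1,\dots,T$:

a) Compute $g^s=F(x^s)$ and $w^s_j=w^{s-1}_j+|g^s_j|$. Put $\hat g^s_j=g^s_j$ if $|g^s_j|\le\theta^2w^s_j$, and $\hat g^s_j=0$ otherwise.

b) Let $x^{s+1}$ minimize $\langle\hat g^s,x\rangle+\frac\theta2\sum_jw^s_j(x_j-x^s_j)^2$ over $K$.

**Output:** $\bar x=\frac1T\sum_{s=1}^Tx^s$.

**Lemma 3.1.** *For every $z\in K$, we have $\sum_s\langle\hat g^s,x^s-z\rangle\le5\theta T$.*

*Proof.* Write $|v|_s^2=\sum_jw^s_jv_j^2$. The optimality condition in step b) and Young's inequality give
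$$\langle\hat g^s,x^s-z\rangle\le\frac\theta2\big(|x^s-z|_s^2-|x^{s+1}-z|_s^2\big)+\frac1{2\theta}\sum_j\frac{(\hat g^s_j)^2}{w^s_j}.$$
The last term is at most $\theta/2$. Since the weights are nondecreasing, the differences add up to at most $4\|w^T\|_1\le4(T+1)$. The total is at most $2\theta(T+1)+\theta T/2$. □

We must show that little has been discarded. The next lemma provides an approximate Minty inequality which survives when each coordinate of the comparison point is moved far away at a few chosen times. The randomness in its proof plays no role in the algorithm.

**Lemma 3.2.** *Let $F$ be monotone on $2B$. Let $x^1,\dots,x^T\in K$ and $\sigma^1,\dots,\sigma^T\in\{-1,0,1\}^n$. Suppose that, for each $j$, at most $k$ of the numbers $\sigma^s_j$ are nonzero. Then there is $z\in K$ such that*
$$\frac1T\sum_s\langle F(x^s),x^s-z^s\rangle\ge-C\theta,\qquad\text{where } z^s_j=\begin{cases}2\sigma^s_j,&\sigma^s_j\ne0,\\ z_j,&\sigma^s_j=0.\end{cases}$$

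*Proof.* Let $\omega_1,\dots,\omega_T$ be independent standard exponential variables, and put
$$\eta_s=\min\{3,\ \theta(\omega_s-\log(k/\theta))_+\}.$$
For $z\in K$, define $y=y(z,\omega)\in2B$ by
$$y_j=P_{[-2,2]}\Big(z_j+\max_{s:\sigma^s_j=1}\eta_s-\max_{s:\sigma^s_j=-1}\eta_s\Big),$$
where $P$ denotes projection and an empty maximum is zero.

The map $z\mapsto\mathbb EF(y(z,\omega))$ is continuous. By Brouwer's theorem, its variational inequality on $K$ has a solution $z$. Fix this $z$ and put $g=\mathbb EF(y)$. Then $\langle g,x^s-z\rangle\ge0$ for all $s$. Each $y_j$ is $2\theta$-Lipschitz in $\omega$, so Lemma 2.3(1) yields
$$\mathbb E\|F(y)-g\|_1\le C\theta. \tag{3}$$

The events $A_s=\{\eta_s=3\}$ are independent and have probability $q=(\theta/k)e^{-3/\theta}$. Thus $qT\ge\theta^{-2}$, and the variable $\Omega=(qT)^{-1}\sum_s\mathbf 1_{A_s}$ satisfies $\mathbb E|\Omega-1|\le\theta$. Together with (3), this gives
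$$\frac1T\sum_s\mathbb E\big[\|F(y)-g\|_1\,\big|\,A_s\big]=\mathbb E\big[\Omega\,\|F(y)-g\|_1\big]\le C\theta+2\theta. \tag{4}$$

On $A_s$, we have $y_j=z^s_j$ unless $\eta_{s'}>0$ for some $s'\ne s$ with $\sigma^{s'}_j\ne0$. This exception has conditional probability at most $k\cdot\theta/k=\theta$. Hence
$$\mathbb E\big[|y_j-z^s_j|\,\big|\,A_s\big]\le4\theta\quad\text{for all } j \text{ and } s. \tag{5}$$

Monotonicity and $\|x^s-y\|\le3$ imply
$$\langle F(x^s),x^s-y\rangle\ge\langle g,x^s-y\rangle-3\|F(y)-g\|_1 .$$
Take the expectation given $A_s$ and average over $s$. By (5), replacing $y$ with $z^s$ in the two inner products costs at most $8\theta$. The last term is controlled by (4). Finally,
$$\frac1T\sum_s\langle g,x^s-z^s\rangle\ge\frac1T\sum_s\langle g,z-z^s\rangle\ge-\frac{3k}{T}\ge-3\theta .$$
The statement follows. □

**Theorem 3.3.** *Assume (A1) and (A2) for the sup norm, and let $F$ be monotone on $2B$. The output of Algorithm 3.1 satisfies*
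$$\max_{v\in K}\langle F(v),\bar x-v\rangle\le C\theta,\qquad \operatorname{gap}(\bar x)\le C\sqrt\theta .$$
*In particular, $\exp(C\varepsilon^{-2})$ evaluations give gap at most $\varepsilon$.*

*Proof.* For each $j$, call *late* the last $k$ times at which $g^s_j$ was discarded, or all such times if there are fewer. Call the other discards *early*. This gives a decomposition $g^s=\hat g^s+e^s+r^s$, where $e^s$ contains the early discards and $r^s$ the late ones.

At a discard we have $w^{s-1}_j<(1-\theta^2)w^s_j$. Therefore $\sum_s|e^s_j|\le(1-\theta^2)^kw^T_j\le\theta w^T_j$, and so
$$\sum_s\|e^s\|_1\le2\theta T .$$

Apply Lemma 3.2 with $\sigma^s_j=\operatorname{sign}r^s_j$. Since $|x^s_j|\le1$, we have $r^s_j(x^s_j-2\sigma^s_j)\le-|r^s_j|$. Hence
$$\langle g^s,x^s-z^s\rangle\le\langle\hat g^s,x^s-z\rangle+2\|e^s\|_1-\|r^s\|_1 .$$
Summing and using Lemmas 3.1 and 3.2, we obtain $\sum_s\|r^s\|_1\le C\theta T$. For every $v\in K$, monotonicity and Lemma 3.1 now give
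$$\langle F(v),\bar x-v\rangle\le\frac1T\sum_s\langle g^s,x^s-v\rangle\le5\theta+\frac2T\sum_s\big(\|e^s\|_1+\|r^s\|_1\big)\le C\theta .$$

Given $u\in K$, take $v=\bar x+\sqrt\theta\,(u-\bar x)$. By (A2),
$$\langle F(\bar x),\bar x-u\rangle\le\langle F(v),\bar x-u\rangle+4\sqrt\theta\le C\sqrt\theta .$$
For the last assertion, choose $\theta=c\varepsilon^2$ and note that $T\le\exp(C/\theta)$. □

Monotonicity is needed only near $K$. The reduction is an implicit discretization of best response dynamics; compare [8].

**Corollary 3.4.** *Assume (A1) and (A2) for the sup norm, and let $F$ be monotone on $K+\rho B$, where $0<\rho\le1$. Then $\exp(C(\rho\varepsilon)^{-2})$ evaluations at points of $K$ give gap at most $\varepsilon$.*

*Proof.* Let $h=\rho/3$ and $x\in K$. The operator $G(u)=F(x+h(u-x))$ satisfies (A2) and is monotone on $2B$. Theorem 3.3 provides $u\in K$ with $\langle G(u),u-v\rangle\le h\varepsilon/2$ for all $v\in K$. Put $x^+=x+h(u-x)$. Then
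$$\operatorname{gap}(x^+)\le\frac{h\varepsilon}2+(1-h)\langle F(x^+),x-u\rangle\le\frac{h\varepsilon}2+(1-h)\operatorname{gap}(x),$$
because monotonicity gives $\langle F(x^+),x-u\rangle\le\langle F(x),x-u\rangle$. The initial gap is at most $2$, so $\lceil h^{-1}\log(4/\varepsilon)\rceil$ repetitions suffice. □

## 4. The Algorithm without monotonicity

In this section the norm is either the sup norm or the spectral norm. As in [16], we project onto sets $L_f(y)$. The points $y$ are now built from averages of earlier iterates. The parameters are $\delta=\varepsilon/8$ and an integer $m$.

**Algorithm 4.1.**

**Initial step:** Take $z^1\in K$.

**Iterative step:** Given $z^1,\dots,z^k$, let $X_k$ be the set of all averages of $m^2$ of these points, with repetitions allowed.

a) For each new $x\in X_k$, evaluate $F(x)$ and fix a minimizer $u(x)$ of $\langle F(x),\cdot\rangle$ over $K$. If $\operatorname{gap}(x)\le\varepsilon$, return $x$.

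b) Evaluate $F$ on $Y_k=\{(1-\delta)x+\delta u(x'):x,x'\in X_k\}$. If $\bigcap_{y\in Y_k}L_f(y)$ is empty, report that the CFP has no solution. Otherwise let $z^{k+1}$ be the orthogonal projection of $z^k$ onto this intersection.

To analyze it, we introduce random averages. For an index set $A=\{a_1<\dots<a_{2m}\}$ and $\beta\in[0,1]^m$, put
$$x(A,\beta)=\frac1m\sum_{l=1}^m\big(\beta_lz^{a_{2l-1}}+(1-\beta_l)z^{a_{2l}}\big).$$
Let $\psi$ be the $1$-periodic function that equals $0$ on $[0,1/4]$, equals $1$ on $[1/2,3/4]$, and is affine on the two remaining quarters. For $t$ uniform on $[0,1]^m$ and $r=0,\dots,4$, define
$$\beta^r_l=\lfloor m\,\psi(t_l+r/4)\rfloor/m,\qquad \beta=\beta^0 .$$
These vectors all have the same distribution, on the grid $\Gamma=\{0,1/m,\dots,1\}^m$. The point $x(A,\beta)$ is an average of $m^2$ iterates. For every $t$, each of the $2m$ positions has weight zero in at least one of $\beta^1,\dots,\beta^4$.

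**Lemma 4.1.** *Let $G$ satisfy (A2). For every $A$ there is a vector $g_A$ such that $\mathbb E\|G(x(A,\beta))-g_A\|_*\le C/\sqrt m$.*

*Proof.* Without the rounding, this is Lemma 2.3(2) with $\lambda=8/m$. Rounding moves the point by at most $2/m$. □

On a suitable set of indices, the same vector works for every $A$.

**Lemma 4.2.** *Let $G$ satisfy (A2), let $m$ exceed an absolute constant, and let $R\ge2m$. Let $S$ be a set of at least $\exp_{5m}(R)$ indices. There are $H\subset S$ with $|H|=R$, and an average $x_*$ of $m^2$ iterates with indices below $\min H$, such that*
$$\mathbb E\|G(x(A,\beta))-G(x_*)\|_*\le Cm^{-1/(2p)}\quad\text{for every $2m$-subset } A\subset H .$$

*Proof.* Put $\Phi(A,b)=\iota G(x(A,b))$ for $b\in\Gamma$, with $\iota$ as in Lemma 2.2.

*Step 1: a homogeneous set.* Color each $4m$-subset $U\subset S$ by the table of integers
$$\lfloor m^3\langle\Phi(A,b),\Phi(A',b')\rangle\rfloor .$$
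Here $b,b'\in\Gamma$, and $A,A'$ run over the $2m$-subsets of $U$, identified by their positions in $U$. For large $m$ there are at most $\exp_3(m)$ colors. Let $Q=\lceil e^{m^3}\rceil$. By (F5), there is a set $H'\subset S$ of size $R+Q+4m$ whose $4m$-subsets all have one color. Let $H''$ be $H'$ without its $2m$ largest elements. Up to an error $m^{-3}$, the following statements hold.

(a) For $A\subset H''$, the number $\langle\Phi(A,b),\Phi(A,b')\rangle$ does not depend on $A$. Indeed, $A$ is the first half of a $4m$-subset of $H'$.

(b) For disjoint $A,A'\subset H'$, the number $\langle\Phi(A,b),\Phi(A',b)\rangle$ depends only on $b$ and on the pattern in which $A$ and $A'$ are interleaved.

*Step 2: the pattern does not matter.* Consider two patterns that differ by exchanging an element of $A$ with an adjacent element of $A'$. Fix the other $4m-2$ elements in $H'$, leaving $Q$ consecutive elements of $H'$ available for this pair. Let $u_s$ be $\Phi(A,b)$ when the free element of $A$ is the $s$-th of these, and define $v_t$ in the same way from $A'$.

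By (b), there are $\alpha,\alpha'$ such that $\langle u_s,v_t\rangle$ lies in $[\alpha,\alpha+m^{-3}]$ for $s<t$, and in $[\alpha',\alpha'+m^{-3}]$ for $s>t$. Since $\sum_{s<t}1/(t-s)\ge Q(\log Q-1)$, (F4) gives $|\alpha-\alpha'|\le Cm^{-3}$.

Any two patterns are joined by at most $4m^2$ exchanges. Using (a) for the squared norms, we conclude that
$$\|\Phi(A,b)-\Phi(A',b)\|^2\ \text{ is the same, up to } C/m, \text{ for all disjoint } A,A'\subset H''. \tag{6}$$

*Step 3: the alternating pattern.* Take $A,A'\subset H''$ with $a_1<a_1'<a_2<a_2'<\cdots$, and fix $t$. Set $A_0=A$. For $r=1,\dots,4$, obtain $A_r$ from $A_{r-1}$ by putting $a'_l$ in every position $l$ that has weight zero under $\beta^r$. Then $A_4=A'$ and $\Phi(A_{r-1},\beta^r)=\Phi(A_r,\beta^r)$.

By (a), for both $\tilde A=A_{r-1}$ and $\tilde A=A_r$,
$$\|\Phi(\tilde A,\beta)-\Phi(\tilde A,\beta^r)\|\le\|\Phi(A,\beta)-\Phi(A,\beta^r)\|+2m^{-3/2}.$$
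The triangle inequality therefore gives
$$\|\Phi(A,\beta)-\Phi(A',\beta)\|\le2\sum_{r=1}^4\|\Phi(A,\beta)-\Phi(A,\beta^r)\|+16m^{-3/2}.$$
By Lemmas 2.2(2) and 4.1, each norm on the right has expected square at most $C/\sqrt m$. So the same bound, with a larger constant, holds on the left. By (6), it holds for all disjoint $A,A'\subset H''$. Lemma 2.2(2) and Jensen's inequality then yield
$$\mathbb E\|G(x(A,\beta))-G(x(A',\beta))\|_*\le Cm^{-1/(2p)}. \tag{7}$$

*Step 4: conclusion.* Let $A_*$ consist of the first $2m$ elements of $H''$, and let $H$ consist of the next $R$. By Lemma 4.1, there is $b\in\Gamma$ such that $x_*=x(A_*,b)$ satisfies $\|G(x_*)-g_{A_*}\|_*\le C/\sqrt m$. Combine this with Lemma 4.1 for $A_*$ and with (7) for $A'=A_*$. □

**Theorem 4.3.** *Assume (A1) and (A2) for the sup norm ($p=1$) or the spectral norm ($p=2$). Take $m=\lceil C\varepsilon^{-4p}\rceil$ with $C$ large enough. Then Algorithm 4.1 stops after at most $\operatorname{tow}(12m)$ evaluations of $F$, all at points of $K$. If the CFP is solvable, it returns a point with gap at most $\varepsilon$.*

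*Proof.* Let $R=2m(2m+1)$ and $M=\exp_{10m}(R)$. Suppose that the algorithm generates $z^1,\dots,z^M$.

Apply Lemma 4.2 to $F$. We obtain a set $H_1$ of size $\exp_{5m}(R)$ and a point $x_*$. Put $u=u(x_*)$ and $G(x)=F((1-\delta)x+\delta u)$. Apply Lemma 4.2 again, to $G$ and $H_1$. We obtain a set $H_2\subset H_1$ of size $R$, and we call $g$ the value of $G$ at the new distinguished point.

The numbers $\langle g,z^l\rangle$ lie in $[-1,1]$. Hence, for some $2m+1$ indices in $H_2$, they lie in one interval of length $1/m$. Let $l$ be the largest of these indices and let $A$ consist of the others. The two applications of Lemma 4.2 show that some realization $x=x(A,\beta)$ satisfies
$$\|F(x)-F(x_*)\|_*+\|G(x)-g\|_*\le\gamma,\qquad \gamma=Cm^{-1/(2p)} .$$
By the choice of $m$, both $\gamma$ and $1/m$ are at most $\varepsilon^2/100$.

The points $x$ and $x_*$ belong to $X_{l-1}$, so $y=(1-\delta)x+\delta u$ belongs to $Y_{l-1}$. Thus $z^l\in L_f(y)$. Since $F(y)=G(x)$, this gives
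$$\delta\langle F(y),x-u\rangle\le\langle F(y),x-z^l\rangle\le\langle g,x-z^l\rangle+2\gamma\le\frac1m+2\gamma .$$
Because $u$ minimizes $\langle F(x_*),\cdot\rangle$ over $K$, we also have $\langle F(x),u-v\rangle\le2\gamma$ for every $v\in K$. Using $\|F(x)-F(y)\|_*\le2\delta$, we obtain
$$\operatorname{gap}(x)\le2\gamma+4\delta+\frac{1/m+2\gamma}{\delta}<\varepsilon .$$
The algorithm would therefore have stopped before generating $z^l$, a contradiction.

It follows that at most $2M^{2m^2}\le\operatorname{tow}(12m)$ evaluations are made. If the CFP is solvable, the algorithm cannot stop in step b). □

**Corollary 4.4.** *Under (A1) and (A2), if $F$ is pseudomonotone on $K$, then Algorithm 4.1 returns a point with gap at most $\varepsilon$ within the bound of Theorem 4.3.*

*Proof.* Brouwer's theorem gives $x^*\in K$ with $\langle F(x^*),y-x^*\rangle\ge0$ for all $y\in K$. By pseudomonotonicity, $f(y,x^*)\ge0$ for all $y\in K$. So $x^*$ solves the CFP. □

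## 5. Lower bounds and comments

We return to the sup norm. A method knows $K$, may use randomness and unlimited computation, and learns about the game by evaluating $F$. It must return a point of $K$.

We first construct a short and stable list of points that meets the convex hull of the support of a measure. Put $M_d=\operatorname{tow}(d)$ and $[M]=\{1,\dots,M\}$. For a nonnegative measure $q$ on $[M_d]$ and $\tau>0$, we define $\mathcal L_d(q,\tau)\subset[M_d]$ by recursion on $d$.

The list contains every $k$ with $q_k\ge\tau$. For $d=0$ it contains nothing else. For $d\ge1$, consider the dyadic intervals of $[M_d]$, where an interval of length $2^h$ has height $h$. Given such an interval $V$, let $V^h$ be its ancestor of height $h$, with $V$ counted as its own ancestor. Define a measure $q^V$ on $[M_{d-1}]$ by
$$q^V_h=q(V^h\setminus V^{h-1})\ \text{ if } h>\operatorname{height}(V),\qquad q^V_h=0\ \text{ otherwise}.$$
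Whenever $q(V)\ge\tau$, $h>\operatorname{height}(V)$ and $h\in\mathcal L_{d-1}(q^V,\tau)$, add both endpoints of $V^{h-1}$ to $\mathcal L_d(q,\tau)$.

**Lemma 5.1.** *The following statements hold.*

1. *If $\|(q-q')_+\|_1\le\eta$, then $\mathcal L_d(q,\tau+\eta)\subset\mathcal L_d(q',\tau)$.*
2. *If $\|q\|_1\le1$ and $\tau\le1$, then $|\mathcal L_d(q,\tau)|\le(3/\tau)^d$.*
3. *If $\|q\|_1\ge(2d+1)\tau$, then $\mathcal L_d(q,\tau)$ meets the convex hull of the support of $q$.*

*Proof.* We use induction on $d$. The case $d=0$ is clear.

(1) The map $q\mapsto q^V$ is linear and positive, and it does not increase mass. So $\|(q^V-q'^V)_+\|_1\le\eta$, and the induction hypothesis applies.

(2) Call $V$ heavy if $q(V)\ge\tau$. If $V'\subset V$, then $q^{V'}\ge q^V$. By item (1), it is enough to use the minimal heavy intervals. They are disjoint, so there are at most $1/\tau$ of them. The list therefore has at most $1/\tau+(2/\tau)(3/\tau)^{d-1}\le(3/\tau)^d$ elements.

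(3) We may assume that no single point is heavy. A minimal heavy interval $V$ then has mass below $2\tau$, so $\|q^V\|_1\ge(2d-1)\tau$. By induction, some $h\in\mathcal L_{d-1}(q^V,\tau)$ lies in the convex hull of the support of $q^V$. Hence $h>\operatorname{height}(V)$, and $q$ has mass outside $V^{h-1}$. It also has mass inside this interval. One of the two endpoints has the required property. □

We now describe the strategy set. Fix $d\ge2$ and $M=M_d$. Let $W$ be the set of words of length $M$ over an alphabet of $100M$ letters. Represent a probability $\pi$ on $W$ by the vector $x(\pi)=(\pi(S))_{S\subset W}$. These vectors form a polytope $K_0\subset[0,1]^{n_0}$, where $n_0=2^{|W|}$, and
$$\|x(\pi)-x(\pi')\|=\tfrac12\|\pi-\pi'\|_1 .$$
For each $x\in\mathbb R^{n_0}$, fix a probability $\pi_x$ such that $x(\pi_x)$ is a nearest point of $K_0$.

The games are indexed by a hidden word $\xi\in W$. Let $S_k$ be the set of words that agree with $\xi$ in the first $k$ letters.

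**Lemma 5.2.** *There are $1\le\Lambda\le Cd^2\log d$ and, for every $\xi$, a map $\mu:\mathbb R^{n_0}\to\mathbb R^M_+$ with the following properties.*

1. *$\|\mu(x)\|_1\le1$, with equality on $K_0$.*
2. *$\|\mu(x)-\mu(x')\|_1\le\Lambda\|x-x'\|$.*
3. *If $k<M$ and $\mu_k(x(\pi))>0$, then $\pi(S_k)\le7/8$.*
4. *If $j<M$ and $\pi_x(S_j)\le1/16$, then $\mu_k(x)=0$ for $k>j$, and $\mu(x)$ is unchanged when the letters of $\xi$ after the $j$-th are changed.*

*Proof.* Given $\pi$, define a probability $q$ on $[M]$ by $q_k=\pi(S_{k-1}\setminus S_k)$ for $k<M$, and $q_M=\pi(S_{M-1})$. Let $Q_k=q_1+\dots+q_k$, and let $\chi$ be the projection onto $[1/4,3/4]$. The middle half of $q$ is the measure
$$\hat q_k=\chi(Q_k)-\chi(Q_{k-1}).$$
The map $q\mapsto\hat q$ is $2$-Lipschitz in $\ell_1$. Indeed, it is piecewise linear on $\mathbb R^M_+$, and its derivative with respect to $q_l$ is the difference sequence of $k\mapsto\mathbf 1_{k\ge l}\chi'(Q_k)$, which is the indicator of an interval.

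Let $\varphi_k(\hat q)$ be the supremum of the $\tau'>0$ with $k\in\mathcal L_d(\hat q,\tau')$, or zero if there is none. By Lemma 5.1(1), $\varphi_k$ is $1$-Lipschitz in $\ell_1$. Put $\tau=1/(16(2d+1))$ and
$$\phi_k(\pi)=\min\big\{8\tau,\ \varphi_k(\hat q),\ Q_k-\tfrac18,\ \tfrac78-Q_{k-1}\big\}.$$
This is a $4$-Lipschitz function of $x(\pi)$. The mass of $\hat q$ is $1/2=(2d+1)8\tau$. In the convex hull of its support we have $Q_k\ge1/4$ and $Q_{k-1}\le3/4$. Since $8\tau\le1/8$, Lemma 5.1(3) gives $\max_k\phi_k(\pi)=8\tau$.

For $x\in\mathbb R^{n_0}$, define
$$v_k(x)=\frac1{4\tau}\max_\pi\big(\phi_k(\pi)-4\tau-16\|x-x(\pi)\|\big)_+ .$$
Each $v_k$ is $(4/\tau)$-Lipschitz. On $K_0$ it equals $(\phi_k-4\tau)_+/(4\tau)$, so $\max_kv_k=1$ there.

Only probabilities $\pi$ with $\|x-x(\pi)\|<\tau/4$ can contribute to $v_k(x)$. They satisfy
$$\|x(\pi)-x(\pi_x)\|<\tau/2. \tag{8}$$
Thus $v_k(x)>0$ implies $\phi_k(\pi_x)>2\tau$. By Lemma 5.1(2), at most $D=(3/\tau)^d$ of the numbers $v_k(x)$ are nonzero.

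Let $r=\lceil\log D\rceil$ and $Z=\sum_kv_k^r$, and set $\mu_k=v_k^r/\max\{1,Z\}$. Items (1) and (3) are immediate. Along a segment traversed at unit speed, Hölder's inequality gives, almost everywhere,
$$\|\mu'\|_1\le\frac{8r}{\tau}\cdot\frac{\sum_kv_k^{r-1}}{\max\{1,Z\}}\le\frac{8r}\tau D^{1/r}\le\frac{8er}{\tau}.$$
This proves item (2), with $\Lambda=8er/\tau$.

Under the hypothesis of item (4), every $\pi$ satisfying (8) has $\pi(S_j)\le1/8$, that is, $Q_j\ge7/8$. Hence $\phi_k(\pi)\le0$ for $k>j$. Moreover, $\hat q$ and $Q_1,\dots,Q_j$ are determined by $\pi$ and $S_1,\dots,S_j$. So the same is true of $\phi_k(\pi)$ for $k\le j$. □

**Theorem 5.3.** *Let $\varepsilon$ be small enough and let $d=\lfloor c(\varepsilon\log(1/\varepsilon))^{-1/2}\rfloor$. There is a finite family of two-player games on the polytope $K=K_0\times K_0$ with the following properties.*

i) *Each loss is linear in its own block, (A1) and (A2) hold for the sup norm, and the CFP is solvable.*

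ii) *Suppose that a randomized method makes at most $\operatorname{tow}(d)-2$ evaluations of $F$, at arbitrary points. On some game of the family, with probability at least $2/3$, its output has gap greater than $\varepsilon$.*

*In these games the gap is the sum of the two players' largest gains from a unilateral deviation.*

*Proof.* i) Let $\kappa=1/(2\Lambda)$. For strategies $x$ and $x'$, define
$$h_1(x,x')=-\kappa\sum_k\mu_k(x')\,x_{S_k},\qquad h_2(x,x')=-\kappa\sum_k\mu_k(x)\,x'_{S_k}.$$
Items (1) and (2) of Lemma 5.2 give (A2). The point mass at $\xi$ gives the value $1$ to every coordinate $S_k$. It is therefore a best response to every strategy, and the pair of these point masses solves the CFP. The last assertion of the theorem follows from linearity and the product form of $K$.

ii) For $x=x(\pi)$ and $x'=x(\pi')$, we have
$$\operatorname{gap}(x,x')=\kappa\sum_{k,l}\mu_k(x')\mu_l(x)\big[(1-\pi(S_k))+(1-\pi'(S_l))\big].$$
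Suppose that $\mu_M(x)=\mu_M(x')=0$, and consider a pair $(k,l)$ of positive weight. If $k\ge l$, Lemma 5.2(3) gives $\pi(S_k)\le\pi(S_l)\le7/8$. The case $l\ge k$ is symmetric. Hence
$$\operatorname{gap}(x,x')\ge\frac1{16\Lambda}. \tag{9}$$
This exceeds $\varepsilon$ when $c$ is small enough.

Fix the random choices of the method and draw $\xi$ uniformly. We may assume that there are exactly $M-2$ evaluations, and we count the output as point number $M-1$. Let $E_j$ be the event that, for every $l\le j$, both components $x$ of the $l$-th point satisfy $\pi_x(S_l)\le1/16$.

By Lemma 5.2(4) and induction, $E_{j-1}$ is determined by the first $j-1$ letters of $\xi$. On that event, these letters also determine the $j$-th point. For each of its components $x$, the conditional expectation of $\pi_x(S_j)$ is at most $1/(100M)$. Markov's inequality gives
$$\mathbb P(E_{j-1}\setminus E_j)\le\frac{32}{100M}.$$
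Thus $\mathbb P(E_{M-1})\ge2/3$. On $E_{M-1}$, the function $\mu_M$ vanishes at both components of the output, so (9) applies. Averaging over the random choices of the method gives a fixed word $\xi$ with the stated property. □

**Corollary 5.4.** *Suppose that (A2) is required only for $x,y\in K$, and that $F$ can be evaluated only on $K$. Then, for $\varepsilon<1/128$, no number of evaluations independent of $n$ gives gap at most $\varepsilon$ with probability $1/2$ on all games whose CFP is solvable.*

*Proof.* Take any $M\ge2$ and put $\mu(x(\pi))=2\hat q$. On $K_0$ this map has the four properties of Lemma 5.2, with $\Lambda=8$. The proof of Theorem 5.3 shows that, on some game, $M-2$ evaluations leave gap at least $1/128$ with probability at least $2/3$. □

We close with some comments on the scope of these results.

1. Under (A1), (A2) for the sup norm and solvability of the CFP, the worst-case number of evaluations over all dimensions and all convex feasible sets is a tower of height $\varepsilon^{-\Theta(1)}$. The exponent lies between $1/2$ and $4$, and we have not determined it.
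2. Independence of the number of variables is thus attainable under the CFP hypothesis of [16], once (A1) and (A2) hold, but no method attains it with an elementary bound. Monotonicity near $K$ reduces the bound to a single exponential.
3. Our upper bounds concern Algorithms 3.1 and 4.1, not the algorithm of [16]. They count evaluations of $F$ and are not estimates of practical running time.
4. We do not claim that the exponent in Theorem 3.3 is optimal. We do not know whether an elementary bound holds when $F$ satisfies (A2) but is monotone only on $K$.
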